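# Sparse Heterogeneity with Dense Common Effects in Mixed Linear Regression: Rates and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Summary:** We study high-dimensional mixed linear regression when at most $s$ of the $p$ coefficients vary across components. The common part of the coefficients may be dense and impossible to estimate. The number of components is fixed, the weights are bounded below, the response variance is bounded, and the noise and predictors are Gaussian, with an unknown well-conditioned predictor covariance. For separated components, we show that independence between the label and the predictors lets us estimate the contrasts at the rate $\sqrt{s\log p/n}$ without initialization. A polynomial-time estimator attains this rate once $n$ exceeds $s\min(\gamma^{-2},s)$ by logarithmic factors. Here $\gamma$ is a finite-dimensional index that vanishes exactly when the components admit a nontrivial equitable partition. Under a bipartite planted clique conjecture, this threshold is sharp up to a factor $s^{o(1)}$ for every such configuration of components, in the worst case over supports and covariances. This lower bound assumes non-vanishing noise and $s^2\le p\le s^{O(1)}$. Without separation, we obtain bounds for approximating the contrasts by a low-dimensional subspace that match in the same sense. Without independence, uniformly consistent estimation of the contrasts is impossible when $p\gg n^2$, even with observed labels.

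**Key words:** Computational lower bound; Dense nuisance parameter; Equitable partition; Finite mixture model; Lasso.

## 1. Introduction

Mixed linear regression (MLR) describes a population made of unobserved groups, each with its own regression coefficients. When predictors outnumber observations, the usual approach is to penalize the likelihood (Khalili and Chen, 2007; Städler et al., 2010). Often the scientific question is how the groups differ. Li et al. (2022) therefore separate common effects from group-specific effects, and regularize both. In genomic applications, however, thousands of predictors may have small common effects while only a few act differently across groups.

Convergence theory for penalized EM algorithms assumes sparse coefficient vectors and an accurate starting value (Yi and Caramanis, 2015; Zhang et al., 2020; Wang et al., 2023). Finding such a value can be hard. For two symmetric, equally weighted components, there is evidence that efficient methods need about $s^2$ observations (Fan et al., 2018; Brennan and Bresler, 2020). For two components and isotropic predictors, Arpino and Venkataramanan (2023) gave low-degree lower bounds in this symmetric regime, and showed that marginal screening solves the detection problem outside it. Cao et al. (2027) learn the joint distribution in polynomial time for any number of components, with isotropic predictors and a sample size polynomial in $p$.

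Our starting point is the fast group-penalized EM (FGEM) algorithm of Wang, Deng, Mai and Zhang (2024). They use the independence of the label and the predictors to replace the component covariances in the M-step by one pooled covariance. For two well-separated sparse components, known noise variance and a good starting value, they obtain the rate $\log(n)\sqrt{s\log p/n}$. Their motivation is speed, but they also observe that FGEM is rather insensitive to initialization. This raises two questions. Does independence have statistical value beyond faster computation? And for which mixtures can pooled M-steps succeed without a starting value?

We answer both questions for Gaussian predictors and any fixed number of components, under the regularity conditions of Section 3. First, independence removes the need for sparse coefficient vectors. Sparse contrasts suffice (Theorem 2), and this fails without independence (Theorem 4). Second, a sequence of pooled M-steps started from zero is essentially optimal among polynomial-time procedures. We associate a modulus with each configuration of components. Our algorithm attains this modulus (Theorem 1), and under a planted clique conjecture no efficient algorithm does substantially better (Theorem 3). The lower bound holds even in the group-sparse model of Wang et al. (2024). To our knowledge, neither estimation of latent contrasts under dense common effects nor a computational threshold for every configuration was previously available.

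Several ingredients come from earlier work. For observed groups or change points, sparse differences between dense regressions were studied by Gao and Wang (2022) and by Cho et al. (2024), who also use a pooled covariance. Regressing a transformed response on Gaussian predictors goes back to Brillinger (1982); see Plan and Vershynin (2016) for the lasso. Using known directions to expose new ones is central to work on multi-index models (Troiani et al., 2024; Damian et al., 2025). Our reduction builds on the Gaussianization of Ma and Wu (2015) and on the cloning and Bernoulli rotations used by Brennan and Bresler (2020).

Section 2 develops the estimator and Section 3 states the results. Section 4 evaluates the thresholds in examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Method

### 2.1 *Background on the model and the pooled M-step*

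We observe $n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$, where

$$
Y=\beta_W^TX+\sigma_W\epsilon,\qquad X\sim N(0,\Sigma),\qquad \Pr(W=k)=\omega_k,\quad k\in[K]=\{1,\dots,K\}. \tag{1}
$$

The variables $X$, $W$ and $\epsilon\sim N(0,1)$ are independent. The parameters $\omega_k,\beta_k,\sigma_k$ and $\Sigma$ are unknown. Define the *common effect* and the *contrasts* by

$$
\bar\beta=\sum_k\omega_k\beta_k,\qquad \delta_k=\beta_k-\bar\beta .
$$

Let $\mathcal S$ be the union of the supports of the $\delta_k$. We assume $|\mathcal S|\le s$ and impose no sparsity on $\bar\beta$, $\Sigma$ or $\Sigma^{-1}$. Write $\langle a,b\rangle=a^T\Sigma b$, $\|a\|_\Sigma^2=\langle a,a\rangle$ and $v_k=\mathrm{var}(Y\mid W=k)$.

FGEM rests on the identity $\mathrm E(XY\mid W=k)=\Sigma\beta_k$. Since the same matrix appears for every $k$, differences of these equations involve only the contrasts. The E-step, however, needs the residuals $Y-\beta_k^TX$, which cannot be estimated when $\bar\beta$ is dense. We therefore keep the pooled M-step and replace the E-step.

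### 2.2 *A regularized M-step for the contrasts*

A *probe* is a pair $(\tau,\xi)\in[K]\times\mathbb R^p$. Put $Z=\sqrt{2\tau}\,Y+\xi^TX/\sqrt{2\tau}$. Given $W$, this variable is centered Gaussian, so

$$
\pi_k:=\omega_k\mathrm E(\cos Z\mid W=k)=\omega_k\exp\Big\{-\tau v_k-\langle\xi,\beta_k\rangle-\frac{\|\xi\|_\Sigma^2}{4\tau}\Big\}. \tag{2}
$$

Let $\Phi(\tau,\xi)=\sum_k\pi_k=\mathrm E\cos Z$ and $b(\tau,\xi)=\sum_k\pi_k\delta_k$. Stein's identity within each component gives

$$
\mathrm E(X\sin Z)=\Sigma\sum_k\pi_k\big(\sqrt{2\tau}\,\beta_k+\xi/\sqrt{2\tau}\big).
$$

Also $\mathrm E(XZ)=\Sigma(\sqrt{2\tau}\,\bar\beta+\xi/\sqrt{2\tau})$. Hence

$$
\mathrm E\{X(\sin Z-\Phi Z)\}=\sqrt{2\tau}\;\Sigma\, b(\tau,\xi). \tag{3}
$$

Thus the regression vector of $\sin Z-\Phi Z$ is supported on $\mathcal S$, however dense $\bar\beta$ and $\xi$ are.

On a batch of $m$ observations, let $\hat\Phi$, $\hat\Sigma$ and $\hat r$ be the averages of $\cos Z_i$, $X_iX_i^T$ and $X_i(\sin Z_i-\hat\Phi Z_i)/\sqrt{2\tau}$. Our M-step is the lasso

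$$
\hat b(\tau,\xi)\in\operatorname*{argmin}_{b\in\mathbb R^p}\ b^T\hat\Sigma b-2\hat r^Tb+\lambda\|b\|_1,\qquad \lambda=C_\lambda\sqrt{\log p/m}. \tag{4}
$$

### 2.3 *The contrast pursuit algorithm*

Different probes weight the components differently. The algorithm uses the directions found so far as new probes, until nothing new appears. Set

$$
\eta=\sqrt{s\log p/n},\qquad \ell=\log(1/\eta),\qquad T=\lceil4K\ell\rceil,\qquad \bar\eta=C_0\eta\sqrt\ell .
$$

Divide the sample into four equal parts, and divide the second part into $T$ equal batches. Discard any remainders.

**Algorithm 1** (Contrast pursuit).

1. From the first part, compute the surrogate $u_0$ described in Section 2.4. Set $U=\{0\}$.
2. For $r=0,\dots,T-1$, do the following with a new batch.
   - (a) Take a Euclidean orthonormal basis $u_1,\dots,u_r$ of $U$. Let $\Xi$ contain zero and all sums of at most $K-1$ terms from $\{u_0,\dots,u_r\}$, with repetition allowed. Add the multiples $ie_j$ of the coordinate vectors, for $i\in[K-1]$ and $j\in[p]$.
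   - (b) Compute $\hat b(\tau,\xi)$ for all $\tau\in[K]$ and $\xi\in\Xi$.
   - (c) If all these vectors are within Euclidean distance $4\bar\eta$ of $U$, go to step 3. Otherwise enlarge $U$ by the farthest one.
3. Output $\hat U=U$.

### 2.4 *Implementation details*

**A surrogate for the common effect.** Although $\bar\beta$ cannot be estimated, its inner products with the contrasts help to distinguish the components. We construct a vector with nearly the same inner products. Given $m$ observations, put $\kappa=\sqrt{\log p/m}$ and $z_0=0$. For $i=1,\dots,m$, let

$$
w_i=\sinh(\kappa z_{i-1}),\qquad d_i=M^2w_i/\|w_i\|_2,\qquad z_i=z_{i-1}+X_i(Y_i-d_i^TX_i).
$$

Here $\sinh$ acts coordinatewise, $0/0=0$, and $M$ is the bound in Condition (C1) below. The surrogate is $u_0=m^{-1}\sum_id_i$. This is an approachability strategy in the sense of Blackwell (1956), run with an exponential potential.

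**Recovering the components.** For a direction $u$, put $\alpha_{\tau k}=\omega_ke^{-\tau v_k}$ and $y_k=e^{-\langle u,\beta_k\rangle}$. By (2),

$$
\begin{aligned}
\mu_{\tau,i}&:=e^{i^2\|u\|_\Sigma^2/(4\tau)}\Phi(\tau,iu)=\sum_k\alpha_{\tau k}y_k^i,\\
\nu_i&:=e^{i^2\|u\|_\Sigma^2/4}\,b(1,iu)=\sum_k\alpha_{1k}y_k^i\delta_k .
\end{aligned} \tag{5}
$$

We estimate these quantities by substituting $\hat\Phi$, $\hat b$ and $u^T\hat\Sigma u$, and then apply Prony's classical method of moments (see Lindsay, 1989).

**Algorithm 2** (Component recovery).

1. Let $\mathcal N$ be a $c_0$-net of the Euclidean unit ball of $\hat U$. Using the third part of the sample, choose $u\in\mathcal N$ to maximize $\det(\hat\mu_{1,i+j})_{0\le i,j<K}$.
2. Re-estimate (5) at this $u$ from the fourth part.
3. Solve $\sum_{j=0}^{K-1}\hat\mu_{1,i+j}f_j=-\hat\mu_{1,i+K}$ for $0\le i<K$. Let $\hat y_1,\dots,\hat y_K$ be the roots of $y^K+\sum_jf_jy^j$.
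4. Solve the Vandermonde systems (5), with $0\le i<K$, for $\alpha_{1k}$, $\alpha_{2k}$ and $\alpha_{1k}\delta_k$. Output the resulting $\hat\delta_k$ and $\hat\omega_k=\hat\alpha_{1k}^2/\hat\alpha_{2k}$.

**Tuning parameters.** The procedure uses $K$, $s$ and $M$. The constants $C_\lambda$ and $C_0$ are chosen large, in this order, and $c_0$ is chosen small. All three depend only on $(K,M)$.

## 3. Theory

Fix $K\ge2$ and $M\ge2$, and let $p\ge2$ and $1\le s\le p$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(K,M)$. The degree of a polynomial running time may also depend on $(K,M)$. We write $\preceq$ for the positive semidefinite order.

The configuration of the components is summarized by the *shape* $\vartheta=(\omega,G,g,q)$, where

$$
G_{kl}=\langle\delta_k,\delta_l\rangle,\qquad g_k=\langle\bar\beta,\delta_k\rangle,\qquad q_k=G_{kk}+\sigma_k^2 .
$$

We use the following conditions.

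- **(C1)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$ and $\|\bar\beta\|_\Sigma^2\le M$. For every $k$, $\omega_k\ge1/M$ and $q_k\le M$.
- **(C2)** $|\mathcal S|\le s$.
- **(C3)** $\|\delta_k-\delta_l\|_\Sigma\ge1/M$ for $k\ne l$.
- **(C4)** $\sigma_k^2\ge1/M$ for every $k$.

Let $\Theta_M(\vartheta)$ be the set of models (1) with shape $\vartheta$ that satisfy (C1) and (C2). These two conditions allow components to be close or equal. Condition (C3) is used for estimating individual components, and it does not require a large signal-to-noise ratio. Condition (C4) is used only for lower bounds.

We now define the modulus. Split $G=A+H$ with $A,H\succeq0$, and choose vectors $a_k$ and $h_k$ with Gram matrices $A$ and $H$. One may think of $a_k$ as the part of $\delta_k$ already found and of $h_k$ as the part still hidden. With $x_k=(a_k,g_k,q_k)$, put

$$
\rho^2(H)=\sum_k\omega_kH_{kk},
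$$

$$
\Lambda^2(H)=\sum_{j=0}^{K-1}\Big\|\sum_k\omega_k\,x_k^{\otimes j}\otimes h_k\Big\|^2=\sum_{j=0}^{K-1}\sum_{k,l}\omega_k\omega_l(A_{kl}+g_kg_l+q_kq_l)^jH_{kl}.
$$

Thus $\rho$ is the size of the hidden part. The quantity $\Lambda$ measures how much of it survives averaging when the components are reweighted by functions of $x_k$. The modulus is

$$
\mathcal R_\vartheta(t)=\max\big\{\rho^2(H):\ 0\preceq H\preceq G,\ \ \Lambda(H)\le t,\ \ \rho^2(H)\le\sqrt s\,t\big\}. \tag{6}
$$

We measure the quality of a subspace $U$ by

$$
\mathcal L(U)=\sum_k\omega_k\min_{u\in U}\|\delta_k-u\|_\Sigma^2 .
$$

**THEOREM 1:** *Assume (C1), (C2) and $n\ge Cs\log p$. Algorithm 1 runs in polynomial time and returns a subspace of dimension at most $T$. With probability at least $1-1/p$,*

$$
\mathcal L(\hat U)\le\mathcal R_\vartheta\big(C\eta\,\ell^{K/2}\big).
$$

The algorithm does not know $\vartheta$. Under (C3), the sample size it needs is governed by one number. Let $\rho_0^2=1/(16M^3)$ and define

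$$
\gamma=\min\{\Lambda(H):0\preceq H\preceq G,\ \rho(H)\ge\rho_0\},\qquad \Gamma=2+\min(\gamma^{-2},s). \tag{7}
$$

The choice $H=G$ is feasible, so $0\le\gamma\le C$.

**THEOREM 2:** *Assume (C1)–(C3).*

*(a) Suppose $n\ge C\,\Gamma(\log\Gamma)^K s\log p$. Algorithms 1 and 2 run in polynomial time. With probability at least $1-1/p$, after relabeling,*

$$
\max_k\|\hat\delta_k-\delta_k\|_2\le C\sqrt{\frac{s\log p}{n}},\qquad \max_k|\hat\omega_k-\omega_k|\le C\sqrt{\frac{\log p}{n}}. \tag{8}
$$

*(b) An exhaustive-search estimator satisfies (8) with the same probability whenever $n\ge Cs\log p$.*

When $p\ge s^2$ and the noise variance is of constant order, the first rate in (8) is minimax for ordinary sparse regression (Raskutti et al., 2011). That is the problem left if the labels and $\beta_2,\dots,\beta_K$ are revealed. The latent labels and the dense common effect therefore cost only a constant factor in the rate.

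The shapes with $\gamma=0$ have a combinatorial description. Borrowing a term from graph theory (Godsil and Royle, 2001), call a partition of $[K]$ *equitable* if any $k,k'$ in the same block satisfy

$$
g_k=g_{k'},\qquad q_k=q_{k'},\qquad \sum_{l\in D}\omega_lG_{kl}=\sum_{l\in D}\omega_lG_{k'l}\quad\text{for every block }D.
$$

Call the partition *nontrivial* if some block has at least two elements.

**PROPOSITION 1:** *Assume (C1) and (C3). Then $\gamma=0$ if and only if there is a nontrivial equitable partition. If the points $(g_k,q_k)$ are at mutual distance at least $d$, then $\gamma\ge cd^{K-1}$.*

For the converse to Theorems 1 and 2, we use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). Consider a binary matrix with $P$ columns and $J$ known blocks of $m$ rows each. Under the null, the entries are independent fair bits. Under the alternative, one row from each block and $s_0$ columns are chosen uniformly at random, and the entries at their intersections are reset to one.

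**CONJECTURE 1:** *Suppose that $Jm$ and $P$ are polynomial in each other, $J=o(\sqrt{Jm})$ and $s_0=o(\sqrt P)$. Then no randomized polynomial-time test has both error probabilities tending to zero.*

We assume the conjecture for non-uniform tests. This is needed only to supply the reduction with the problem sizes, the shape and a maximizer in (6). As is customary, we ignore the rounding of real numbers; see Ma and Wu (2015).

**THEOREM 3:** *Assume Conjecture 1 and fix $\varepsilon\in(0,1)$. Let $s\to\infty$, with $p\ge s^2$ and with $n,p$ bounded by polynomials in $s$. Let $\vartheta=\vartheta_s$ be any sequence of shapes of models satisfying (C1) and (C4). No randomized polynomial-time algorithm achieves either of the following with probability tending to one uniformly over $\Theta_{2M^3}(\vartheta)$.*

*(a) It returns a subspace $\hat U$ of dimension at most $\sqrt s$ with*

$$
\mathcal L(\hat U)<\tfrac14\mathcal R_\vartheta\Big(\sqrt{s^{1-\varepsilon}/n}\Big).
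$$

*(b) When (C3) holds and $n\le s^{1-\varepsilon}\min(\gamma^{-2},s)$, it returns estimates with $\max_k\|\hat\delta_k-\delta_k\|_2\le c$ after relabeling.*

*Both statements remain true for the subclass in which $\beta_1,\dots,\beta_K$ are jointly supported on at most $s$ coordinates.*

The modulus does not depend on $M$, and Theorem 1 also applies with $2M^3$ in place of $M$. In this range of dimensions, Theorems 1 and 3 therefore determine the best polynomial-time loss for every shape, up to a factor $s^{o(1)}$ in the sample size and a factor 4 in the loss. For separated components, the polynomial-time sample complexity is

$$
s^{1+o(1)}\min(\gamma^{-2},s),
$$

whereas $Cs\log p$ observations always suffice with unlimited computation.

Our last result shows that independence cannot be dropped. It involves no computational assumption.

**THEOREM 4:** *Let $0<\kappa\le1$. Consider two equally weighted components with observed labels and $X\mid W=k\sim N(0,\Sigma_k)$. Suppose that:*

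- *the eigenvalues of each $\Sigma_k$ lie in $[1/5,5]$, and $\|\Sigma_1-\Sigma_2\|_{\rm op}\le\kappa$;*
- *$\|\beta_k\|_2\le2$ and $\sigma_1^2=\sigma_2^2\in[1,3]$;*
- *$\beta_1-\beta_2$ is supported on the first coordinate.*

*If $p/n^2\to\infty$, then every estimator $\hat d$ satisfies*

$$
\sup\Pr\{\|\hat d-(\beta_1-\beta_2)\|_2\ge\kappa/3\}\ge\tfrac12-o(1),
$$

*where the supremum is over these models.*

## 4. Examples

### 4.1 *Two components*

Let $\Delta=\|\beta_1-\beta_2\|_\Sigma$ and $d^2=(g_1-g_2)^2+(q_1-q_2)^2$. Here $G$ has rank at most one, so every splitting has $H=tG$ for some $t\in[0,1]$. Substitution gives

$$
\rho^2=\omega_1\omega_2\,t\Delta^2,\qquad \Lambda^2=(\omega_1\omega_2)^2\,t\Delta^2\{(1-t)\Delta^2+d^2\}.
$$

The whole contrast remains hidden while $t=1$ is feasible in (6). Ignoring factors $s^{o(1)}$, this lasts until

$$
n\asymp\min\Big(\frac{s}{\Delta^2d^2},\ \frac{s^2}{\Delta^4}\Big).
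$$

Under (C3), the same formulas give $\gamma\asymp d$. Suppose also that $\sigma_1=\sigma_2$, as in Wang et al. (2024). Then $q_1-q_2=(\omega_2-\omega_1)\Delta^2$ and $v_1-v_2=2(g_1-g_2)+q_1-q_2$. Therefore

$$
\gamma\asymp|\omega_1-\omega_2|+\big|\beta_1^T\Sigma\beta_1-\beta_2^T\Sigma\beta_2\big| .
$$

A fixed imbalance in either the weights or the signal variances makes $Cs\log p$ observations sufficient. An imbalance of order $s^{-a}$, with $0\le a\le1/2$, gives the threshold $s^{1+2a+o(1)}$.

### 4.2 *Three components*

Suppose that (C3) holds and $(g_1,q_1)=(g_2,q_2)\ne(g_3,q_3)$. The only possible nontrivial equitable partition is $\{1,2\},\{3\}$. Since $G\omega=0$, it is equitable exactly when $\langle\delta_1-\delta_2,\delta_3\rangle=0$.

If this inner product is nonzero, the direction $\delta_3$ distinguishes components 1 and 2, and order $s\log p$ observations suffice for the fixed shape. If it is zero, the computational threshold is $s^{2+o(1)}$. So the weights and variances alone do not determine the difficulty.

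## 5. Discussion

The independence assumption behind FGEM does more than simplify the M-step. It cancels a dense common effect in (3), and repeated pooled regressions then essentially reach the conjectured limit of efficient computation for each shape.

The results have several limitations. Identity (3) uses Gaussianity. The constants can be very large in $K$ and $M$, and we make no claim about numerical performance. Unlike FGEM, our procedure splits the sample, although this does not affect the rate (8).

Theorem 3 is a worst-case statement over the supports and covariances compatible with a shape. A particular model may be easier, for example when the support of $\bar\beta$ reveals that of the contrasts. Our hard instances have an unknown spiked covariance, so the theorem does not give a lower bound for known $\Sigma$.

## Supplementary Materials

In Sections S.1–S.3, "with high probability" means with probability at least $1-p^{-C'}$. The exponent $C'$ can be made any prescribed constant by enlarging the other constants. Under (C1), $Y$ is sub-Gaussian with bounded norm, $\|\delta_k\|_2\le M$ and $\|\Sigma\bar\beta\|_2\le M$.

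### S.1 *Technical lemmas*

**LEMMA S.1:** *Assume (C1) and (C2). Fix a probe with $\|\xi\|_2\le2KM^2$, and let $m\ge Cs\log p$. With high probability,*

$$
|\hat\Phi-\Phi|\le C\sqrt{\log p/m},\qquad \|\hat b-b\|_2\le C\sqrt{s\log p/m}.
$$

*Proof.* The first bound is Hoeffding's inequality. Next,

$$
\hat r-\hat\Sigma b=\frac1m\sum_iX_i\Big\{\frac{\sin Z_i-\Phi Z_i}{\sqrt{2\tau}}-b^TX_i\Big\}+\frac{\Phi-\hat\Phi}{m\sqrt{2\tau}}\sum_iX_iZ_i .
$$

The first sum is centered by (3). In both sums, the coordinates of the summands have bounded sub-exponential norms. Bernstein's inequality gives $\|\hat r-\hat\Sigma b\|_\infty\le\lambda/4$ with high probability.

Put $e=\hat b-b$. Optimality in (4) yields

$$
e^T\hat\Sigma e\le\tfrac32\lambda\|e_{\mathcal S}\|_1-\tfrac12\lambda\|e_{\mathcal S^c}\|_1,
$$

so $\|e\|_1\le4\sqrt s\|e\|_2$. By Raskutti et al. (2010, Theorem 1), with probability at least $1-Ce^{-cm}$,

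$$
(v^T\hat\Sigma v)^{1/2}\ge\tfrac14\|v\|_\Sigma-9\sqrt{M\log p/m}\,\|v\|_1\quad\text{for all }v.
$$

Hence $c\|e\|_2^2\le\frac32\lambda\sqrt s\|e\|_2$. ∎

**LEMMA S.2:** *Assume (C1) and $m\ge C\log p$. The surrogate satisfies $\|u_0\|_2\le M^2$. With high probability, $\|\Sigma(\bar\beta-u_0)\|_\infty\le C\sqrt{\log p/m}$.*

*Proof.* The norm bound holds by construction. Given the past, the increment $z_i-z_{i-1}$ has mean $f_i=\Sigma(\bar\beta-d_i)$, and

$$
w_i^Tf_i\le M\|w_i\|_2-M^2\lambda_{\min}(\Sigma)\|w_i\|_2\le0 .
$$

Each coordinate of the increment has bounded conditional sub-exponential norm. Since $\kappa$ is small,

$$
\mathrm E\big(e^{\pm\kappa(z_{ij}-z_{i-1,j})}\mid\text{past}\big)\le1\pm\kappa f_{ij}+C\kappa^2 .
$$

Thus $\Psi_i=\sum_j\cosh(\kappa z_{ij})$ satisfies

$$
\mathrm E(\Psi_i\mid\text{past})\le(1+C\kappa^2)\Psi_{i-1}+\kappa w_i^Tf_i\le(1+C\kappa^2)\Psi_{i-1}.
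$$

It follows that $\mathrm E\Psi_m\le p^{1+C}$. By Markov's inequality, $\|z_m\|_\infty\le C\sqrt{m\log p}$ with high probability.

The same calculation, with zero drift, gives this bound for the martingale $z_m-\sum_if_i$. Finally, $m^{-1}\sum_if_i=\Sigma(\bar\beta-u_0)$. ∎

**LEMMA S.3** (Kergin, 1980; Micchelli, 1980): *Let $x_1,\dots,x_K$ have dimension and norms at most $C$. Let $f$ be smooth near their convex hull, with partial derivatives of orders $0,\dots,K-1$ bounded by $B$ on the hull. Then some polynomial of degree at most $K-1$, with coefficients bounded by $CB$, agrees with $f$ at every $x_k$.*

*Proof.* The Kergin interpolant agrees with $f$ at these points. In Micchelli's form it equals

$$
\sum_{j=0}^{K-1}\int D^jf\Big(\sum_{i=0}^jt_ix_{i+1}\Big)[x-x_1,\dots,x-x_j]\,dt ,
$$

where the $j$th integral is over the standard $j$-simplex, of mass $1/j!$. Expanding in $x$ gives the bound. No separation of the points is needed. ∎

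### S.2 *Proof of Theorem 1*

Each batch is independent of the probes applied to it. Its size is at least $Cs\log p$ because $\eta$ is small. At most $p+1$ rounds are run, so there are at most $p^C$ fits. By Lemmas S.1 and S.2, with high probability every fit has error at most $\bar\eta$, and

$$
|\langle u_0,\delta_k\rangle-g_k|\le\|\delta_k\|_1\|\Sigma(\bar\beta-u_0)\|_\infty\le C\eta . \tag{S1}
$$

We work on this event, with $\eta\le\bar\eta\le1$.

*Step 1: the stopping rule is met.* Otherwise $T\ge2K$ vectors are added. Form the $p\times T$ matrix with these columns. The product of its singular values is the product of the successive distances, which exceeds $(4\bar\eta)^T$.

The matrix is within Frobenius distance $\sqrt T\bar\eta$ of a matrix of rank at most $K$. So its last $T-K$ squared singular values sum to at most $T\bar\eta^2$. Its first $K$ singular values are at most $C\sqrt T$. The arithmetic-geometric mean inequality gives

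$$
(4\bar\eta)^T\le(C\sqrt T)^K(2\bar\eta)^{T-K}.
$$

Hence $2^T\le(C\sqrt T/\eta)^K$. This is false for $T=\lceil4K\ell\rceil$ and small $\eta$.

*Step 2: consequences of stopping.* Let $r=\dim\hat U$. Let $a_k$ be the $\Sigma$-orthogonal projection of $\delta_k$ on $\hat U$, and put $h_k=\delta_k-a_k$. Their Gram matrices in $\langle\cdot,\cdot\rangle$ give a splitting $G=A+H$ with $\rho^2(H)=\mathcal L(\hat U)$.

For each probe of the last round, $\|\sum_k\pi_kh_k\|_\Sigma$ is the $\Sigma$-distance from $b(\tau,\xi)$ to $\hat U$. It is therefore at most $5\sqrt M\bar\eta$. Put $v_k'=2g_k+q_k=v_k-\|\bar\beta\|_\Sigma^2$. The factors in (2) that do not depend on $k$ are bounded below. Dividing by them gives

$$
\Big\|\sum_k\omega_ke^{-\tau v'_k-\langle\xi,\delta_k\rangle}h_k\Big\|_\Sigma\le C\bar\eta,\qquad\tau\in[K],\ \xi\in\Xi. \tag{S2}
$$

Take a list $\xi_1,\dots,\xi_d$ from $\{u_0,\dots,u_r\}$ with $0\le d\le K-1$. Alternatively, take $d=1$ and let $\xi_1$ be a coordinate vector. The points

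$$
y^{(k)}=\big(e^{-v'_k},e^{-\langle\xi_1,\delta_k\rangle},\dots,e^{-\langle\xi_d,\delta_k\rangle}\big)
$$

lie in $[c,C]^{d+1}$; index their coordinates from $0$. By (S2), every monomial $Q$ of degree at most $K-1$ satisfies

$$
\Big\|\sum_k\omega_k\,y^{(k)}_0Q(y^{(k)})\,h_k\Big\|_\Sigma\le C\bar\eta .
$$

Apply Lemma S.3 to $f(y)=y_0^{-1}(-\log y_0)^i\prod_{j=1}^d(-\log y_j)$, where $0\le i\le K-1$. We obtain

$$
\Big\|\sum_k\omega_k(v_k')^i\prod_{j=1}^d\langle\xi_j,\delta_k\rangle\,h_k\Big\|_\Sigma\le C\bar\eta. \tag{S3}
$$

*Step 3: the bound on $\Lambda$.* Define

$$
\tilde x_k=\big(\langle u_1,\delta_k\rangle,\dots,\langle u_r,\delta_k\rangle,\ g_k,\ v_k'\big).
$$

By (S1) and (S3), $\|\sum_k\omega_kQ(\tilde x_k)h_k\|_\Sigma\le C\bar\eta$ for every monomial $Q$ of degree at most $K-1$.

Let $\Omega=(\langle u_i,u_j\rangle)_{i,j\in[r]}$, so that $\Omega\succeq I/M$. In a suitable $\Sigma$-orthonormal basis of $\hat U$, the coordinates of $a_k$ are $\Omega^{-1/2}(\langle u_i,\delta_k\rangle)_{i\in[r]}$. Thus $x_k$ is the image of $\tilde x_k$ under a fixed linear map of operator norm at most $C$. Summing over tensor entries,

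$$
\Lambda(H)\le C(r+2)^{(K-1)/2}\bar\eta\le C\eta\,\ell^{K/2}.
$$

*Step 4: the bound on $\rho$.* Let $w$ belong to a $\Sigma$-orthonormal basis of $\mathrm{span}(\delta_1,\dots,\delta_K)$. It is supported on $\mathcal S$, so $\|w\|_1\le\sqrt{Ms}$. The coordinate-vector case of (S3), with $i=0$, gives

$$
\Big\|\sum_k\omega_k\langle w,\delta_k\rangle h_k\Big\|_\Sigma\le C\sqrt s\,\bar\eta .
$$

Take the inner product with $w$ and sum over the basis. This yields

$$
\rho^2(H)=\sum_k\omega_k\langle\delta_k,h_k\rangle\le C\sqrt s\,\bar\eta .
$$

Thus $H$ is feasible in (6) for $t=C\eta\ell^{K/2}$, which proves the bound. The algorithm solves at most $C(p\ell+\ell^K)$ lasso problems, so it runs in polynomial time. ∎

### S.3 *Proof of Theorem 2*

*Step 1: a separating direction exists.* Taking the constant in (a) large makes $\eta\ell^{K/2}$ an arbitrarily small multiple of $\Gamma^{-1/2}$. Also $\Gamma^{-1/2}\le\max(\gamma,s^{-1/2})$. Hence no $H$ with $\rho(H)\ge\rho_0$ is feasible in the bound of Theorem 1, and $\mathcal L(\hat U)<\rho_0^2$ with high probability.

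In the notation of Section S.2, it follows that $\|h_k\|_\Sigma\le1/(4M)$. By (C3), $\|a_k-a_l\|_\Sigma\ge1/(2M)$ for $k\ne l$.

Draw $u$ in $\mathrm{span}(a_1,\dots,a_K)$ from the standard Gaussian law for $\langle\cdot,\cdot\rangle$. With probability at least $1/2$, $\|u\|_\Sigma^2\le2K$. With probability at least $0.6$,

$$
|\langle u,\delta_k-\delta_l\rangle|=|\langle u,a_k-a_l\rangle|\ge\frac1{2MK^2}\quad\text{for all }k\ne l .
$$

Some $u$ has both properties. After rescaling and approximating, we find for small $c_0$ a point $u\in\mathcal N$ with $\min_{k\ne l}|\langle u,\delta_k-\delta_l\rangle|\ge c$.

For $\mathcal N$ we take the points of $(c_0/\sqrt r)\mathbb Z^r$ in the unit ball, in orthonormal coordinates on $\hat U$. There are at most $C^r\le\eta^{-C}$ of them, and they can be listed in polynomial time.

*Step 2: the selected direction separates.* For $\|u\|_2\le1$, all $\alpha_{\tau k}$ and $y_k$ lie in $[c,C]$. The Vandermonde factorization gives

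$$
\det(\mu_{1,i+j})_{0\le i,j<K}=\prod_k\alpha_{1k}\prod_{k<l}(y_k-y_l)^2 .
$$

By Step 1, the maximum of this determinant over $\mathcal N$ is at least some $c_1>0$.

By Hoeffding's and Bernstein's inequalities, all estimated determinants have error at most $c_1/4$, except with probability $C|\mathcal N|e^{-cn}$. Since $\log|\mathcal N|\le C\ell$ and $\eta$ is small, this event has high probability. The true determinant at the selected direction is then at least $c_1/2$. Consequently $\min_{k\ne l}|y_k-y_l|\ge c$.

*Step 3: stability.* The fourth part of the sample is independent of the selected direction. By Lemma S.1 and Bernstein's inequality for $u^T\hat\Sigma u$, with high probability

$$
|\hat\mu_{\tau,i}-\mu_{\tau,i}|\le C\sqrt{\log p/n},\qquad\|\hat\nu_i-\nu_i\|_2\le C\eta\qquad(\tau\le2,\ i<2K).
$$

With exact inputs, the polynomial in Algorithm 2 is $\prod_k(y-y_k)$ and the outputs are exact. The Hankel and Vandermonde matrices have bounded entries and determinants bounded away from zero. The roots are real, simple and separated by a constant, and $\alpha_{\tau k}\ge c$. Each scalar operation is therefore Lipschitz on a neighborhood of constant radius. Each $\hat\delta_k$ is a linear combination of the $\hat\nu_i$ with coefficients produced by these operations. This proves (8).

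For (b), let $\mathcal N$ be the union of such nets over all coordinate subspaces of dimension $s$. One of these subspaces has zero loss, so the construction in Step 1 applies to it. Now $\log|\mathcal N|\le Cs\log p$, and Steps 2 and 3 apply when $n\ge Cs\log p$. ∎

### S.4 *Proof of Theorem 3*

Let $H$ attain the modulus in (a), and write $\rho=\rho(H)$ and $\Lambda=\Lambda(H)$. Put $\alpha=\varepsilon/4$ and $\theta=M^2\max(\rho^2,1/n)$. Then

$$
\theta\le M^3,\qquad n\Lambda^2\le s^{1-4\alpha},\qquad n\theta^2\le M^4s^{2-4\alpha},\qquad\Lambda^2\le C\rho^2\le C\theta. \tag{S4}
$$

Choose the planted clique parameters, and a number $n_0$ of observations per block, as follows:

$$
s_0=\Big\lfloor\frac s{\log s}\Big\rfloor,\quad P=\Big\lfloor\frac{p-K-1}K\Big\rfloor,\quad m=\Big\lceil\frac{s^{1-\alpha}}\theta\Big\rceil,\quad J=\lceil ms^{-\alpha}\rceil,\quad n_0=\Big\lceil\frac nJ\Big\rceil .
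$$

Both $Jm$ and $P$ are polynomially related to $s$. Also $J/m\to0$ and $s_0^2/P\to0$, so Conjecture 1 applies. Since $n/J\le n\theta s^{2\alpha-1}$, (S4) gives, for large $s$,

$$
n_0\le m,\qquad n_0\Lambda^2\le C\theta,\qquad\theta m\le Cs^{1-\alpha}. \tag{S5}
$$

*Step 1: models with shape $\vartheta$.* Take $a_k,h_k\in\mathbb R^K$ with Gram matrices $G-H$ and $H$. The shape comes from a model satisfying (C1). Projecting its common effect on the span of its contrasts gives a vector $(\bar a,\bar h)$ of squared norm at most $M$ with

$$
g_k=\bar a^Ta_k+\bar h^Th_k .
$$

Define

$$
a_k'=\Big(a_k,\frac{\bar h^Th_k}{\sqrt{2M}}\Big),\qquad h_k'=\Big(I-\frac{\bar h\bar h^T}{2M}\Big)^{1/2}h_k,\qquad\bar a'=(\bar a,\sqrt{2M}).
$$

The vectors $(a_k',h_k')$ still have Gram matrix $G$. Their $\omega$-weighted mean is zero because $G\omega=0$. Moreover,

$$
\bar a'^Ta_k'=g_k,\qquad\|\bar a'\|^2\le3M,\qquad\tfrac12\|h_k\|^2\le\|h_k'\|^2\le\|h_k\|^2\le\theta/M .
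$$

Since $\bar h^Th_k=g_k-\bar a^Ta_k$, we have $a_k'=a'(x_k)$ for a linear map $a'(\cdot)$ of bounded norm.

Let $F\sim N(0,I_{K+1})$, $\zeta\sim N(0,\theta I_K)$, $W\sim\omega$ and $\epsilon'\sim N(0,1)$ be independent. Put

$$
Y=(\bar a'+a_W')^TF+\frac{\sqrt{1+\theta}}\theta\,h_W'^T\zeta+\Big(\sigma_W^2-\frac{\|h_W'\|^2}\theta\Big)^{1/2}\epsilon'. \tag{S6}
$$

The square root is real by (C4).

For $S_0\subset[P]$ of size $s_0$, let $V=s_0^{-1/2}\mathbf 1_{S_0}\otimes I_K$. This matrix has orthonormal columns. Set

$$
X=(F,X'),\qquad X'=V\zeta+N,
$$

where $N\sim N(0,I_{KP})$ is independent of everything else. Pad $X$ to dimension $p$ with independent standard normal coordinates, which we omit from the notation.

Then $X$ is Gaussian and independent of $W$, and $\Sigma'=\mathrm{var}(X')=I+\theta VV^T$. Also

$$
\zeta\mid X\sim N\Big(\frac\theta{1+\theta}V^TX',\ \frac\theta{1+\theta}I\Big).
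$$

Substituting in (S6) shows that $(Y,X)$ follows model (1), with noise variances $\sigma_k^2$ and

$$
\bar\beta=(\bar a',0),\qquad\delta_k=(a_k',\delta_k'),\qquad\delta_k'=Vh_k'/\sqrt{1+\theta}.
$$

This model has shape $\vartheta$. Its coefficient vectors are jointly supported on at most $Ks_0+K+1\le s$ coordinates, and it belongs to $\Theta_{2M^3}(\vartheta)$.

*Step 2: the conditional mean of $\zeta$ is small.* We claim that

$$
\|\mathrm E(\zeta\mid Y,F)\|\le C\Lambda\,(1+|Y|+\|F\|)^{2K}. \tag{S7}
$$

Fix $(Y,F)$. For $x=(a,g,q)$, put

$$
e(x)=Y-\{\bar a'+a'(x)\}^TF,\qquad t(x)=q-\|a'(x)\|^2 .
$$

Let $\varphi(x)$ be the $N(0,t(x))$ density at $e(x)$, and let $\bar\varphi=\sum_k\omega_k\varphi(x_k)$. Given $F$ and $W=k$, the variance of $Y$ is $\sigma_k^2+\|h_k'\|^2=t(x_k)$, and its covariance with $\zeta$ is $\sqrt{1+\theta}\,h_k'$. Hence

$$
\mathrm E(\zeta\mid Y,F)=\sqrt{1+\theta}\sum_k\omega_k\frac{e(x_k)}{t(x_k)}\frac{\varphi(x_k)}{\bar\varphi}\,h_k' .
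$$

Fix a smooth bounded function $\chi$, with bounded derivatives, such that $\chi(z)=\exp(z)$ for $z\le\log M$. Define

$$
f(x)=\frac{e(x)}{t(x)}\,\chi\{\log\varphi(x)-\log\bar\varphi\}.
$$

Since $\varphi(x_k)/\bar\varphi\le1/\omega_k\le M$, the preceding sum equals $\sum_k\omega_kf(x_k)h_k'$.

The function $t$ is concave and at least $1/M$ at each $x_k$. It therefore lies in $[1/M,M]$ on their convex hull. On this hull, the derivatives of $f$ of orders up to $K-1$ are bounded by $C(1+|Y|+\|F\|)^{2K}$.

Replace $f$ by the polynomial from Lemma S.3. Each monomial $Q$ of degree at most $K-1$ satisfies $\|\sum_k\omega_kQ(x_k)h_k\|\le\Lambda$. The $h_k'$ are images of the $h_k$ under a single contraction. This proves (S7).

*Step 3: from bits to Gaussians.* Let $\phi_\mu$ be the $N(\mu,1)$ density, and put $\mu_0=1/\log s$. In the binary input, replace each one by a draw from $\phi_{\mu_0}$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_{\mu_0})_+$, using rejection sampling from $\phi_0$.

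The image of a fair bit differs from $N(0,1)$ in total variation by at most a constant times

$$
\int(\phi_{\mu_0}-2\phi_0)_+\le\Pr\{N(\mu_0,1)>\log2/\mu_0\}.
$$

This is smaller than any power of $1/s$, so the total error over all entries is $o(1)$. We ignore it below.

Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This gives two matrices $\mathbf B^+$ and $\mathbf B^-$ with independent standard Gaussian noise. Under the null, both have mean zero. Under the alternative, given the planted rows $I_0$ and columns $S_0$, both have mean $\mu\mathbf 1_{I_0}\mathbf 1_{S_0}^T$, where $\mu=\mu_0/\sqrt2$.

*Step 4: generating a regression sample.* Treat the $J$ blocks independently. For one block, draw $(Y_i,F_i)$, $i\le n_0$, from their marginal law in (S6). Given these, draw $m$ independent copies of $(\zeta_1,\dots,\zeta_{n_0})$ from the conditional law. Use them as the columns of a $Kn_0\times m$ matrix $\mathbf A$. Each $\zeta_i$ is drawn from an explicit mixture of $K$ Gaussians, so this takes polynomial time.

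With probability $1-o(1)$, all $|Y_i|$ and $\|F_i\|$, in all blocks, are at most $\log s$. Condition on such values. By (S7), the mean of $\mathbf A$ has operator norm at most $(\log s)^C\Lambda\sqrt{mn_0}$.

Each Gaussian in the conditional law of $\zeta_i$ has mean of norm at most $C\sqrt\theta\log s$ and covariance at most $\theta I$. So the centered matrix consists of $K$ submatrices of size $n_0\times m$, each having independent centered entries of sub-Gaussian norm at most $B=C\sqrt\theta\log s$. Such a submatrix has norm at most $CB(\sqrt{n_0}+\sqrt m)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5).

By (S5), with probability $1-o(1)$, every block satisfies

$$
\|\mathbf A\|_{\rm op}^2\le(\log s)^C(\Lambda^2mn_0+\theta m)\le C(\log s)^Cs^{1-\alpha}\le\mu^2s_0 .
$$

If $\|\mathbf A\|_{\rm op}^2>\mu^2s_0$ in some block, accept the null. Otherwise put $\mathbf D=\mathbf A/(\mu\sqrt{s_0})$ and form

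$$
\mathbf D\,\mathbf B^+_{\rm block}+(I-\mathbf D\mathbf D^T)^{1/2}\mathbf E,
$$

where $\mathbf E$ is a new $Kn_0\times P$ standard Gaussian matrix.

If row $j$ of the block is planted, this matrix equals $s_0^{-1/2}(\mathbf Ae_j)\mathbf 1_{S_0}^T$ plus noise. Given $\mathbf A$ and the $(Y_i,F_i)$, the noise is standard Gaussian. Read the $K$ rows belonging to observation $i$ as a vector $X_i'\in\mathbb R^P\otimes\mathbb R^K$. Then $X_i'=V\zeta_i+N_i$, with $\zeta_i$ taken from column $j$ of $\mathbf A$.

For any fixed column, the triples $(Y_i,F_i,\zeta_i)$ are independent draws from (S6). Keep $n$ of the $Jn_0$ observations. Under the alternative, given $(I_0,S_0)$, they are within total variation $o(1)$ of a sample from the model in Step 1.

*Step 5: the test.* Suppose an algorithm achieves (a). Run it on this sample for its polynomial time bound. Accept the null unless it returns a subspace $\hat U$ of dimension at most $\sqrt s$.

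Regard the $X'$-part of each vector of $\hat U$ as $K$ vectors in $\mathbb R^P$, and let $\hat E$ be the span of all of them. Then $\dim\hat E\le K\sqrt s$. Let $\Pi$ be the Euclidean projection on $\hat E$. Reject the null if some row $\mathbf b$ of $\mathbf B^-$ has $\|\Pi\mathbf b\|_2\ge s^{1/3}$.

The noise in $\mathbf B^-$ is independent of $\hat E$. With probability $1-o(1)$, its projection has norm at most $(K\sqrt s)^{1/2}+\log s=o(s^{1/3})$ in every row. So the type I error tends to zero.

Under the alternative, with probability $1-o(1)$,

$$
\mathcal L(\hat U)<\frac{\rho^2}4\le\frac12\sum_k\omega_k\|\delta_k'\|_{\Sigma'}^2 .
$$

The covariance of $X$ is block diagonal. Hence, for some $k$, the $X'$-part $u'$ of some vector in $\hat U$ satisfies $\|u'-\delta_k'\|_{\Sigma'}^2<\frac12\|\delta_k'\|_{\Sigma'}^2$. The squared $\Sigma'$-cosine between $u'$ and $\delta_k'$ then exceeds $1/2$.

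Since $\Sigma'\delta_k'=(1+\theta)\delta_k'$ and $\Sigma'\succeq I$, their squared Euclidean cosine is at least $1/(2+2\theta)$. Now $u'\in\hat E\otimes\mathbb R^K$, and $\delta_k'$ is proportional to $\mathbf 1_{S_0}\otimes h_k'$. Therefore

$$
\|\Pi\mathbf 1_{S_0}\|_2^2\ge s_0/(2+2\theta).
$$

A planted row thus has a projected mean of norm at least $c\mu\sqrt{s_0}\gg s^{1/3}$. The type II error tends to zero, contradicting Conjecture 1. This proves (a).

For (b), take a minimizer $H$ in (7). It has $\Lambda(H)=\gamma$ and $\rho_0^2\le\rho^2(H)\le M$. The bound on $n$ makes it feasible in (6) at $t=\sqrt{s^{1-\varepsilon/2}/n}$ for large $s$. If $c$ is small, estimates as in (b) span a subspace with loss at most $2M^3c^2<\rho_0^2/4$. This contradicts (a) with $\varepsilon/2$ in place of $\varepsilon$. ∎

### S.5 *Proof of Proposition 1*

Suppose that $\Lambda(H)=0$ and $H\ne0$. Partition $[K]$ according to the value of $x_k$. Polynomials of degree at most $K-1$ interpolate any function on at most $K$ distinct points. Hence $\sum_{l\in D}\omega_lh_l=0$ for every block $D$. It follows that

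$$
\sum_{l\in D}\omega_lG_{kl}=a_k^T\sum_{l\in D}\omega_la_l
$$

is constant as $k$ ranges over a block. The partition is therefore equitable. It is nontrivial, since otherwise every $h_k$ would vanish.

Conversely, take a nontrivial equitable partition. Let $a_k$ be the $\omega$-weighted mean of the contrasts in the block of $k$, and put $h_k=\delta_k-a_k$. Equitability gives $\langle h_k,a_l\rangle=0$ for all $k,l$, so the two Gram matrices split $G$. On each block, $x_k$ is constant and the $h_k$ have weighted sum zero. Hence $\Lambda(H)=0$.

Two members of one block satisfy $\|h_k-h_l\|_\Sigma\ge1/M$. Thus $\rho^2(H)\ge1/(2M^3)\ge\rho_0^2$, and $\gamma=0$.

For the last claim, put $z_k=(g_k,q_k)$. The polynomial

$$
\prod_{l\ne k}\frac{(z-z_l)^T(z_k-z_l)}{\|z_k-z_l\|^2}
$$

equals one at $z_k$ and zero at the other points. Its coefficients are bounded by $Cd^{1-K}$. So $\omega_k\|h_k\|\le Cd^{1-K}\Lambda(H)$ for every splitting, which gives $\gamma\ge cd^{K-1}$. ∎

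### S.6 *Proof of Theorem 4*

We average over a dense random direction, a standard device for lower bounds with unknown covariance (e.g., Verzelen and Gassiat, 2018).

Draw $w\sim N(0,I/(p-1))$ in $\mathbb R^{p-1}$, once for the whole sample. Let $t\in\{-\kappa/3,\kappa/3\}$ and put $t_1=-t_2=t$. For each observation, take a uniform label $W$ and independent standard Gaussian $\zeta,X_1\in\mathbb R$ and $N\in\mathbb R^{p-1}$. Set

$$
Y=2\zeta,\qquad X=(X_1,X'),\qquad X'=N+(\zeta+t_WX_1)w .
$$

Given $w$, this is a two-component Gaussian regression with

$$
\Sigma_k=\begin{pmatrix}1&t_kw^T\\ t_kw&I+(1+t^2)ww^T\end{pmatrix},\qquad\beta_k=\frac{2(-t_k\|w\|^2,\ w)}{1+\|w\|^2},\qquad\sigma_k^2=\frac4{1+\|w\|^2}.
$$

With probability $1-o(1)$, $\|w\|^2\in[1/2,2]$. On this event, the nontrivial $2\times2$ block of $\Sigma_k$ has determinant at least $3/2$ and trace less than 5. Also $\|\Sigma_1-\Sigma_2\|_{\rm op}=2|t|\,\|w\|\le\kappa$, and the bounds on $\beta_k$ and $\sigma_k$ hold. So the model is in the stated class. Its contrast is

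$$
\beta_1-\beta_2=-\frac{4t\|w\|^2}{1+\|w\|^2}\,e_1 ,
$$

which has norm greater than $\kappa/3$. An estimate with error below $\kappa/3$ therefore determines the sign of $t$.

Now integrate out $w$. Given $(Y_i,X_{i1},W_i)_{i\le n}$, the columns of the $n\times(p-1)$ matrix with rows $X_i'$ are independent. Each has law $N\{0,I_n+zz^T/(p-1)\}$, where $z_i=\zeta_i+t_{W_i}X_{i1}$. The Kullback–Leibler divergence of this matrix from a standard Gaussian matrix is

$$
\frac{p-1}2\Big\{\frac{\|z\|^2}{p-1}-\log\Big(1+\frac{\|z\|^2}{p-1}\Big)\Big\}\le\frac{\|z\|^4}{4(p-1)} .
$$

Its expectation is $O(n^2/p)=o(1)$. The law of $(Y_i,X_{i1},W_i)_{i\le n}$ does not depend on $t$. By Pinsker's inequality, the laws of the data under the two signs are within total variation $o(1)$. Every test of the sign thus has average error at least $1/2-o(1)$, which proves the theorem. ∎
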